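\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\vol}{\mathrm{vol}_d}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of the Isotropy Criterion\\ for Anisotropic Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When does a direction-dependent rescaling improve the best Gibbs regularizer for a data distribution? Newman and Leong showed that the gain from such an \textbf{anisotropic dilation} is a Jensen gap, and that for a centered Gaussian mixture the gap vanishes exactly when the covariance matrices are proportional. Their proof of this criterion uses analytic continuation on a covering space in several complex variables. We give a short proof with real polynomials. Clearing square roots and testing divisibility reduces the problem to the strict inequality $\sum_j t_j^{1+1/d}<(\sum_j t_j)^{1+1/d}$ for two or more positive numbers. The same proof covers finite mixtures of centered elliptical densities with finite first moment. We also obtain the optimal profile, the optimal star bodies, and the Jensen gap formulas from a single identity, so the account is self-contained.
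\end{abstract}

\section{Introduction}\label{sec:intro}

A regularizer for an inverse problem expresses a belief about which signals are likely. One way to select it from data is to treat it as an energy and fit the associated Gibbs density to the data distribution $P$. Leong, O'Reilly, Soh, and Chandrasekaran \cite{LOSC} solved this problem for gauges of star bodies in $\R^d$. If $P$ has density $p$, the best body is a dilate of the one whose radial function is the \emph{radial summary statistic}
\begin{equation}\label{eq:rho}
\rho_P(u):=\left(\int_0^\infty r^dp(ru)\dd r\right)^{1/(d+1)},\qquad u\in\Sph.
\end{equation}
Newman and Leong \cite{NL} enlarged the model by pushing Gibbs densities forward under the \emph{anisotropic dilations}
\[
\Tcal_g(ru):=g(u)\,ru,\qquad r\ge0,\quad u\in\Sph,
\]
where the profile $g$ is positive and continuous. The core of their population theory answers three questions:
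\begin{enumerate}
\item Which radial summary statistics can be reached by dilating $P$?
\item Which profile fits $P$ best, and how much is lost by requiring it to be constant?
\item For which distributions is that loss, the \emph{isotropy cost} $\Delta_{\mathrm{dist}}(P)$, equal to zero?
\end{enumerate}
These results culminate in the following criterion \cite[Theorem 27 and Corollary 20]{NL}. For positive weights $w_j$ and positive definite matrices $\Sigma_j$,
\begin{equation}\label{eq:main}
\Delta_{\mathrm{dist}}\Bigl(\sum_{j=1}^kw_j\,\mathcal N(0,\Sigma_j)\Bigr)=0
\quad\Longleftrightarrow\quad
\Sigma_1,\dots,\Sigma_k\text{ are all proportional}.
\end{equation}
This criterion has by far the hardest proof in \cite{NL}, and it is the main theorem we reprove. We do so for all $d,k\ge1$, together with the answers to the first two questions, and we assume no result of \cite{NL}.

\subsection{Our Contributions}

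\paragraph{A Polynomial Proof for Gaussian Mixtures}
Zero cost amounts to an identity between two sums of half-integer powers of quadratic forms. To rule it out, the proof in \cite{NL} isolates a point on one complex quadric, treating $d=2$ and $d\ge3$ separately. It then builds holomorphic coordinates and a covering space, continues the identity along a lifted path, shows that two remainder terms are nonzero, and compares the parities of their orders of vanishing on a generic slice.

Lemma~\ref{lem:key} replaces that argument with two observations. First, once square roots are cleared, divisibility by each quadratic form gives a relation between the two coefficients attached to that form. Second, these relations together already contradict the identity at any one real point, because $t\mapsto t^{1+1/d}$ is strictly superadditive. The only tool is unique factorization of real polynomials.

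\paragraph{One Identity for the Projection Theory}
Lemma~\ref{lem:identity} writes the Kullback--Leibler (KL) divergence as a constant plus two nonnegative terms. Setting both to zero gives the anisotropic optimum, and H\"older's inequality gives the isotropic one. Independently, the Appendix shortens the proof of the weak convexity theorem of \cite{NL}. We do not revisit the other examples, the model extensions, or the finite-sample bounds of that paper.

\subsection{Related Work}

\paragraph{Optimal Regularization}
The isotropic problem was solved in \cite{LOSC} with Lutwak's dual mixed volume inequality \cite{Lutwak}, and our use of H\"older's inequality is the standard proof of that inequality in other notation. The problem restricted to convex bodies is studied in \cite{MLS}.

\paragraph{Anisotropic Dilation}
The framework and the theorems below are due to Newman and Leong \cite{NL}, apart from the extension from Gaussian to elliptical mixtures. Theirs is the only earlier proof of \eqref{eq:main} that we know. We keep their change of variables, their separation of directional and radial fit, and their reduction of \eqref{eq:main} to an identity among non-proportional quadratic forms. Their proof also reaches our coefficient relation \eqref{eq:coeff} for one form, after the analytic continuation, and uses it to cancel leading terms before the parity argument. What is new here is to derive this relation by divisibility and to notice that, applied to every form, it finishes the proof.

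\paragraph{Sums of Radicals}
Multiplying an expression over all choices of signs is the classical way to remove square roots; see \cite[Lemma 2.1]{AFIT} for a recent use. Our divisibility step is the one in the usual proof of the rational root theorem. We do not need theorems on the linear independence of radicals, such as those in \cite{Besicovitch,CO}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Star Bodies and Gibbs Densities}
Let $d\ge1$, let $\sigma$ be surface measure on $\Sph$ (counting measure if $d=1$), and put $G:=C(\Sph,(0,\infty))$. A star body is a set $K=\{ru:u\in\Sph,\ 0\le r\le\rho_K(u)\}$ with $\rho_K\in G$. Its gauge is $\|ru\|_K=r/\rho_K(u)$, and its Gibbs density is $p_K:=Z_K^{-1}e^{-\|\cdot\|_K}$. Polar integration gives
\begin{equation}\label{eq:Z}
\vol(K)=\frac1d\int_{\Sph}\rho_K^d\dd\sigma,\qquad
Z_K=(d-1)!\int_{\Sph}\rho_K^d\dd\sigma .
\end{equation}

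\paragraph{Polar Statistics}
If $X\sim P$ has density $p$, its direction $U=X/\|X\|_2$ has density $h_P(u):=\int_0^\infty r^{d-1}p(ru)\dd r$ with respect to $\sigma$. Let $\mathcal P$ be the class of distributions with $h_P,\rho_P\in G$. For $P\in\mathcal P$, let $K_P$ be the star body with radial function $\rho_P$. The conditional mean of $\|X\|_2$ given $U$ and the \emph{diagnostic ratio} are, respectively,
\begin{equation}\label{eq:alpha}
m_P:=\frac{\rho_P^{d+1}}{h_P},\qquad
\alpha_P:=\frac{m_P}{\rho_P}=\frac{\rho_P^d}{h_P}.
\end{equation}

\paragraph{The Jensen Gap}
Fix $P\in\mathcal P$. For a function $f$ on the sphere write $\E f:=\int fh_P\dd\sigma$, and set
\[
J(f):=\log\E f-\E\log f,\qquad f\in G.
\]
Because $h_P>0$, continuous functions that agree almost surely agree everywhere. Jensen's inequality therefore gives $J(f)\ge0$, with equality exactly when $f$ is constant. Since $h_{p_K}=\rho_K^d/\int\rho_K^d\dd\sigma$, we also have
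\begin{equation}\label{eq:JKL}
J(\rho_K^d/h_P)=\KL(h_P\|h_{p_K}).
\end{equation}

\section{Anisotropic Dilation}\label{sec:dilation}

The first question is settled by a substitution on each ray, as in \cite[Section 3.1]{NL}.

\begin{proposition}[Action on Radial Summary Statistics]\label{prop:action}
Let $P$ have density $p$, and let $g\in G$. Then $Q=(\Tcal_g)_\#P$ has density $ru\mapsto g(u)^{-d}p(ru/g(u))$, and
\[
h_Q=h_P,\qquad \rho_Q^{d+1}=g\,\rho_P^{d+1}.
\]
In particular, if $\rho_P,\rho_*\in G$, then $g=(\rho_*/\rho_P)^{d+1}$ is the only profile with $\rho_Q=\rho_*$.
\end{proposition}

\begin{proof}
In polar coordinates $P$ is $s^{d-1}p(su)\dd s\dd\sigma(u)$. The substitution $r=g(u)s$ turns this into $r^{d-1}g(u)^{-d}p(ru/g(u))\dd r\dd\sigma(u)$. On the ray through $u$, it preserves the mass $h_P(u)$ and multiplies the first moment $\rho_P(u)^{d+1}$ by $g(u)$.
\end{proof}

\section{Optimal Anisotropic Dilations}\label{sec:optimal}

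Write $Q_{K,g}:=(\Tcal_g)_\#p_K$, and identify a number $c>0$ with the constant profile. In Sections~\ref{sec:projection} and~\ref{sec:cost} we make the assumptions of \cite{NL}, namely $P\in\mathcal P$ and $\int p\,|\log p|<\infty$.

\subsection{Projection onto Gibbs Orbits}\label{sec:projection}

Let $\psi(t):=t-1-\log t$. This function is nonnegative on $(0,\infty)$ and vanishes only at $t=1$.

\begin{lemma}[Divergence Identity]\label{lem:identity}
There is a finite constant $C_P$ such that, for every star body $K$ and every $g\in G$,
\begin{equation}\label{eq:identity}
\KL(P\|Q_{K,g})=C_P+J\!\left(\frac{\rho_K^d}{h_P}\right)+d\,\E\,\psi\!\left(\frac{m_P}{d\,g\rho_K}\right).
\end{equation}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:action}, the negative log-density of $Q_{K,g}$ at $ru$ is $\log Z_K+d\log g(u)+r/(g(u)\rho_K(u))$. Put $t:=m_P/(d\,g\rho_K)$. Averaging under $P$, first over the radius, gives
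\[
\KL(P\|Q_{K,g})=\int p\log p+\log Z_K+d\,\E[\log g+t].
\]
Now $Z_K=(d-1)!\,\E[\rho_K^d/h_P]$ by \eqref{eq:Z}, and
\[
d(\log g+t)=d\,\psi(t)-\log(\rho_K^d/h_P)+\bigl[d+d\log(m_P/d)-\log h_P\bigr].
\]
The bracket is bounded and involves neither $K$ nor $g$, so \eqref{eq:identity} follows.
\end{proof}

\subsection{The Benefit of Anisotropy}\label{sec:cost}

\begin{definition}[Isotropy Costs]
The isotropy costs of a star body $K$ and of the distribution $P$ are
\begin{align*}
\Delta_{\mathrm{star}}(K)&:=\inf_{c>0}\KL(P\|Q_{K,c})-\inf_{g\in G}\KL(P\|Q_{K,g}),\\
\Delta_{\mathrm{dist}}(P)&:=\inf_{\vol(K)=1,\ c>0}\KL(P\|Q_{K,c})-\inf_{\vol(K)=1,\ g\in G}\KL(P\|Q_{K,g}).
\end{align*}
\end{definition}

All four infima can be read from \eqref{eq:identity}. This recovers Theorems 12, 13, 15, and 18, Lemma 17, and Corollary 20 of \cite{NL}.

\begin{theorem}[Optimal Models and Their Costs]\label{thm:cost}\leavevmode
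\begin{enumerate}
\item[(i)] For each $K$, the unique optimal profile is $g_K^*=m_P/(d\rho_K)$, with divergence $C_P+\KL(h_P\|h_{p_K})$. The unique unit-volume body minimizing this value has radial function $(d\,h_P)^{1/d}$.
\item[(ii)] For each $K$, the unique optimal constant profile is $c_K^*=\E g_K^*$, and $\Delta_{\mathrm{star}}(K)=d\,J(m_P/\rho_K)$.
\item[(iii)] With constant profiles, the unique optimal unit-volume body is the normalized dilate of $K_P$, and
\[
\Delta_{\mathrm{dist}}(P)=(d+1)J(\alpha_P)=(d+1)\KL(h_P\|h_{p_{K_P}})=\tfrac{d+1}{d}\Delta_{\mathrm{star}}(K_P).
\]
In particular, $\Delta_{\mathrm{dist}}(P)=0$ exactly when $\alpha_P$ is constant.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The last term of \eqref{eq:identity} vanishes exactly when $g=g_K^*$. The middle term is \eqref{eq:JKL} and vanishes exactly when $\rho_K^d/h_P$ is constant. By \eqref{eq:Z}, unit volume means that this constant is $d$.

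(ii) The definitions of $\psi$ and $J$ give $\E\psi(g_K^*/c)=\psi(\E g_K^*/c)+J(m_P/\rho_K)$. The first term on the right vanishes exactly when $c=c_K^*$.

(iii) By (i) and (ii), $\Delta_{\mathrm{dist}}(P)$ is the infimum over unit-volume $K$ of $J(f_1)+d\,J(f_2)$, where $f_1:=\rho_K^d/h_P$ and $f_2:=m_P/\rho_K$. By \eqref{eq:alpha}, $f_1f_2^d=\alpha_P^{d+1}$. H\"older's inequality gives $(\E f_1)(\E f_2)^d\ge(\E\alpha_P)^{d+1}$, that is,
\[
J(f_1)+d\,J(f_2)\ge(d+1)J(\alpha_P).
\]
Equality holds exactly when $f_1/f_2=(\rho_K/\rho_P)^{d+1}$ is constant. The other two expressions for the cost come from \eqref{eq:JKL} and (ii) with $K=K_P$.
\end{proof}

\subsection{The Isotropy Cost of Centered Mixtures}\label{sec:mixtures}

It remains to decide when the diagnostic ratio of a mixture is constant. The following lemma is the step that replaces analytic continuation.

\begin{lemma}[Power Sums of Quadratic Forms]\label{lem:key}
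Let $k\ge2$, let $q_1,\dots,q_k$ be pairwise non-proportional positive definite quadratic forms on $\R^d$, and let $a_j,b_j>0$. Then the equation
\begin{equation}\label{eq:power}
\Bigl(\sum_{j=1}^ka_j\,q_j(x)^{-(d+1)/2}\Bigr)^{d}=\Bigl(\sum_{j=1}^kb_j\,q_j(x)^{-d/2}\Bigr)^{d+1}
\end{equation}
fails for some $x\ne0$.
\end{lemma}

\begin{proof}
Non-proportionality forces $d\ge2$. Each $q_i$ is then irreducible in $\R[x_1,\dots,x_d]$, since a linear factor would vanish at a nonzero real point. By unique factorization, the $q_i$ are primes, and none divides another. Suppose that \eqref{eq:power} holds for all $x\ne0$.

\emph{Step 1: Clear the square roots.} Consider the homogeneous polynomial
\[
H(y_1,\dots,y_k):=\Bigl(\sum_ja_jy_j^{d+1}\Bigr)^d-\Bigl(\sum_jb_jy_j^d\Bigr)^{d+1}.
\]
Its product over all choices of signs is even in each variable, so
\begin{equation}\label{eq:W}
\prod_{\varepsilon\in\{\pm1\}^k}H(\varepsilon_1y_1,\dots,\varepsilon_ky_k)=W(y_1^2,\dots,y_k^2)
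\end{equation}
for a homogeneous polynomial $W(z_1,\dots,z_k)$ of degree $M:=2^{k-1}d(d+1)$. Evaluate \eqref{eq:W} at the $i$th coordinate vector. As $d(d+1)$ is even, we find that the coefficient of $z_i^M$ in $W$ is $(a_i^d-b_i^{d+1})^{2^k}$.

\emph{Step 2: Test divisibility.} By \eqref{eq:power}, $H$ vanishes at $y_j=q_j(x)^{-1/2}$, so $W(1/q_1,\dots,1/q_k)=0$ on $\R^d\setminus\{0\}$. Multiplying by $(q_1\cdots q_k)^M$ gives the polynomial identity
\[
W(\widehat q_1,\dots,\widehat q_k)=0,\qquad \widehat q_j:=\prod_{\ell\ne j}q_\ell .
\]
Fix $i$. Since $q_i$ divides $\widehat q_j$ for $j\ne i$, every monomial of $W$ other than $z_i^M$ contributes a multiple of $q_i$. Hence $q_i$ divides $(a_i^d-b_i^{d+1})^{2^k}\,\widehat q_i^{\,M}$. The prime $q_i$ does not divide $\widehat q_i$, so
\begin{equation}\label{eq:coeff}
a_i^d=b_i^{d+1},\qquad i=1,\dots,k.
\end{equation}

\emph{Step 3: Evaluate at one point.} Take any $x\ne0$, and put $t_j:=b_jq_j(x)^{-d/2}$ and $T:=\sum_jt_j$. By \eqref{eq:coeff}, the $d$th root of \eqref{eq:power} reads $\sum_jt_j^{1+1/d}=T^{1+1/d}$. But $k\ge2$ gives $0<t_j<T$ for every $j$, and therefore
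\[
\sum_jt_j^{1+1/d}<T^{1/d}\sum_jt_j=T^{1+1/d},
\]
a contradiction.
\end{proof}

The main theorem now follows. Gaussianity plays no role, so we allow each component its own radial shape.

\begin{theorem}[Isotropy Criterion for Centered Mixtures]\label{thm:main}
Let $d,k\ge1$, let $\Sigma_1,\dots,\Sigma_k$ be symmetric positive definite, and put $q_j(x):=x^\top\Sigma_j^{-1}x$. Suppose that $P$ has density $p=\sum_{j=1}^k\varphi_j(\sqrt{q_j})$, where the $\varphi_j$ are nonnegative Borel functions whose moments
\[
a_j:=\int_0^\infty s^d\varphi_j(s)\dd s,\qquad b_j:=\int_0^\infty s^{d-1}\varphi_j(s)\dd s
\]
are positive and finite. Then $P\in\mathcal P$, and $\alpha_P$ is constant if and only if the $\Sigma_j$ are all proportional. This applies to every centered Gaussian mixture, and \eqref{eq:main} holds.
\end{theorem}

\begin{proof}
The substitution $s=r\sqrt{q_j(u)}$ gives, on the sphere,
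\begin{equation}\label{eq:mixture}
\rho_P^{d+1}=\sum_ja_jq_j^{-(d+1)/2},\qquad h_P=\sum_jb_jq_j^{-d/2}.
\end{equation}
Thus $P\in\mathcal P$. Terms with proportional forms combine into a single term of the same type with a positive coefficient. We may therefore assume that the $q_j$ in \eqref{eq:mixture} are pairwise non-proportional, and we must show that $\alpha_P$ is constant exactly when $k=1$.

By \eqref{eq:alpha}, $(\rho_P^{d+1})^d=(\alpha_Ph_P)^{d+1}$. If $k=1$, this gives the constant value $\alpha_P^{d+1}=a_1^d/b_1^{d+1}$. Conversely, if $\alpha_P\equiv c$, it gives \eqref{eq:power} on the sphere with $cb_j$ in place of $b_j$. Both sides of \eqref{eq:power} are positively homogeneous of degree $-d(d+1)$, so the equation holds for all $x\ne0$. Lemma~\ref{lem:key} forces $k=1$.

For a Gaussian mixture, take $\varphi_j(s)=w_j\det(2\pi\Sigma_j)^{-1/2}e^{-s^2/2}$. Here $|\log p|$ grows at most quadratically, so $\int p\,|\log p|<\infty$, and Theorem~\ref{thm:cost}(iii) yields \eqref{eq:main}.
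\end{proof}

\begin{remark}[Finiteness of the Mixture]
The product \eqref{eq:W} uses that there are finitely many components, and this hypothesis cannot be dropped. Let $\Sigma$ be positive definite and not a multiple of the identity, and average $\mathcal N(0,O\Sigma O^\top)$ over a uniformly random orthogonal matrix $O$. The covariances are not all proportional. Yet the mixture is rotation invariant, so its diagnostic ratio is constant.
\end{remark}

\section{Conclusion}

The criterion of Newman and Leong rests on two elementary facts: non-proportional positive definite quadratic forms are distinct primes, and $t^{1+1/d}$ is strictly superadditive. Combined with the identity \eqref{eq:identity}, these facts give a complete proof from the definitions. The argument is qualitative. A natural next problem is to bound the isotropy cost from below in terms of the number of components, their weights, and the separation of their covariance shapes.

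\begin{thebibliography}{9}

\bibitem{AFIT}
M.~Aymone, S.~Figueredo, S.~Iyer, and C.~T\'afula.
Quantitative linear independence for square roots.
arXiv:2609.14161, 2026.

\bibitem{Besicovitch}
A.~S. Besicovitch.
On the linear independence of fractional powers of integers.
\emph{J. London Math. Soc.}, 15:3--6, 1940.

\bibitem{CO}
R.~Carr and C.~O'Sullivan.
On the linear independence of roots.
arXiv:math/0703522, 2007.

\bibitem{LOSC}
O.~Leong, E.~O'Reilly, Y.~S. Soh, and V.~Chandrasekaran.
Optimal regularization for a data source.
arXiv:2212.13597, 2022; revised 2024.

\bibitem{Lutwak}
E.~Lutwak.
Dual mixed volumes.
\emph{Pacific J. Math.}, 58:531--538, 1975.

\bibitem{MLS}
N.~Metya, O.~Leong, and Y.~S. Soh.
Gradient flows over convex bodies for learning optimal regularizers.
arXiv:2611.16142, 2026.

\bibitem{NL}
C.~Newman and O.~Leong.
The geometry of anisotropic dilation for optimal regularization.
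arXiv:2610.09310, 2026.

\bibitem{Schneider}
R.~Schneider.
\emph{Convex Bodies: The Brunn--Minkowski Theory}.
Second edition, Cambridge University Press, 2014.

\end{thebibliography}

\section{Appendix}

\subsection{An Additional Proof: Weak Convexity}

Nothing above depends on this appendix. We reprove \cite[Theorem 9]{NL} without its auxiliary subadditivity estimate. The first half is the scaling argument of \cite{NL}. The second half uses the Hessian argument familiar from writing a smooth function on the sphere as a difference of support functions \cite[Section 1.7]{Schneider}. A function $F$ is $\beta$-weakly convex if $F+\frac\beta2\|\cdot\|_2^2$ is convex.

\begin{theorem}[Weak Convexity after Dilation]
Let $y\in\R^d$, and suppose that $\rho_P$ is the radial function of a nonconvex star body $K_P$. For $\lambda>0$, the function $F_{\mathrm{orig}}(x):=\frac12\|y-x\|_2^2+\lambda\|x\|_{K_P}$ is not weakly convex on any neighborhood of $0$. If $\rho_P$ is $C^2$ and $g=\rho_P^{-(d+1)}$, then $(\Tcal_g)_\#P$ has radial summary statistic $1$, and there are $\beta_*,\lambda_*>0$ such that
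\[
F_{\mathrm{inv}}(z):=\tfrac12\|\Tcal_{1/g}(z)-y\|_2^2+\lambda\|z\|_2
\]
is $\beta_*$-weakly convex for every $\lambda\ge\lambda_*$.
\end{theorem}

\begin{proof}
If $F=F_{\mathrm{orig}}+\frac\beta2\|\cdot\|_2^2$ were convex near $0$, then $\lim_{t\downarrow0}(F(tx)-F(0))/t=\lambda\|x\|_{K_P}-\langle y,x\rangle$ would be convex in $x$. This is impossible because $K_P$ is nonconvex.

Proposition~\ref{prop:action} gives the claim about the summary statistic. The functions $f_1:=-\langle y,\Tcal_{1/g}\rangle$ and $f_2:=\frac12\|\Tcal_{1/g}\|_2^2$ are $C^2$ away from $0$ and positively homogeneous of degrees one and two. Let $\lambda_*$ and $\beta_*$ be positive bounds for the operator norms of their respective Hessians on $\Sph$. Since $\nabla f_1$ is constant along rays, $\nabla^2f_1(u)u=0$, and hence $\nabla^2f_1(u)\succeq-\lambda_*(I-uu^\top)$. For $\lambda\ge\lambda_*$ and $r>0$, it follows that
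\[
\nabla^2F_{\mathrm{inv}}(ru)=\nabla^2f_2(u)+\frac1r\Bigl(\nabla^2f_1(u)+\lambda(I-uu^\top)\Bigr)\succeq-\beta_*I.
\]
So $F_{\mathrm{inv}}+\frac{\beta_*}2\|\cdot\|_2^2$ is convex on every segment that avoids $0$. Nonconvexity of $K_P$ forces $d\ge2$, so every segment is a limit of such segments, and continuity completes the proof.
\end{proof}

\end{document}
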